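\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\zh}{\hat{0}}
\newcommand{\oh}{\hat{1}}
\newcommand{\pc}{p_{\mathrm{CFTP}}}
\newcommand{\pf}{p_{\mathrm{FMMR}}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Speeding the FMMR algorithm past a bottleneck:\\
Attractive spin systems of high degree\\ off the transition curve\\}
\vspace{4ex}
{\sl ABSTRACT}
\end{center}

\begin{small}
Dobrow and Fill proposed two ways to accelerate the FMMR perfect sampling algorithm: a good choice of initial state, and coalescence into a set. We show that each can give an exponential gain for a standard Gibbs sampler. We treat attractive spin systems on $N$ sites that are asymptotically regular, have pairwise influences $o(1/\ln N)$, and satisfy a condition that allows at most two phases. Examples are the edge--triangle exponential random graph model and the Ising model on any regular graph of degree $d\gg\ln N$. For all fixed ferromagnetic parameters off the transition curve, a weighted form of coalescence into a set produces an exact sample, interruptibly, in $O(\ln N)$ expected sweeps. This includes the metastable parameters, where coupling from the past requires, under every transition rule, $e^{\Omega(n)}$ sweeps for random graphs on $n$ vertices and $e^{\Omega(d)}$ sweeps for the Ising model. For bipartite Ising models in an explicit part of the metastable region, FMMR from a single initial state achieves the same speedup after a change of transition rule.

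\medskip\noindent
{\em AMS subject classifications.\/} Primary 60J10, 65C40; secondary 05C80, 82B20.

\medskip\noindent
\end{small}

\section{Introduction and summary}

Coupling from the past (CFTP)~\cite{PW} and the FMMR algorithm \cite{Fill,FMMR} use the transitions of a Markov chain to sample exactly from its stationary distribution~$\pi$. Both wait for the trajectories from all states to coalesce. Dobrow and Fill~\cite{DF} gave two ways to shorten the wait for FMMR. The first is to choose its initial state well. This gains an exponential factor for the move-to-front chain, and a factor of the order of the number of sites for a specially designed attractive spin system. The second is to start in a set and to ask only that all trajectories return to that set. They applied this to a toy problem, and they left open whether either idea is useful in a real application.

Here we show how large the gain can be for models in common use. Our main example is the edge--triangle model, in which a graph on $n$ vertices has probability proportional to
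$$
\exp\bigl(\alpha\,\#\{\text{edges}\}+\beta n^{-1}\,\#\{\text{triangles}\}\bigr),\qquad \beta\ge0 .
$$
Its parameter space contains a transition curve \cite{CD,RY}. On both sides of this curve lie open regions in which one phase carries nearly all the mass and a second, {\em metastable\/}, phase traps the Gibbs sampler.

Butts~\cite{Butts} and Cerqueira, Garivier, and Leonardi~\cite{CGL} gave CFTP algorithms for such models. In the metastable region these are exponentially slow, because the chain is~\cite{BBS}. Bresler, Nagaraj, and Nichani~\cite{BNN} showed that off the transition curve a well-initialized chain nevertheless samples {\em approximately\/} in $O(n^2\ln n)$ updates. Their guarantee stops at total variation error $e^{-cn}$. That is too coarse for the reduction of perfect to approximate sampling in~\cite{GLMP}, which must pay for an occasional computation over all $2^{\binom n2}$ graphs. We know of no earlier polynomial-time perfect sampler covering the metastable region.

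Our main result, Theorem~\ref{main}, gives an interruptible perfect sampler that uses $O(\ln n)$ expected sweeps at every fixed $(\alpha,\beta)$ off the transition curve. This is $O(n^2\ln n)$ updates, the same order as for approximate sampling. The theorem applies to all spin systems satisfying conditions (H1)--(H4) of Section~\ref{systems}, and it uses the usual monotone transition rule. Theorem~\ref{single} obtains a similar gain from a single initial state, for bipartite Ising models with a modified rule. On the complete bipartite graph, the linear gain of the spin example in~\cite{DF} thereby becomes exponential in the number of sites.

\begin{center}
\small Table 1. Number of sweeps at fixed metastable parameters.\\
The lower bounds hold for every transition rule. The Ising graphs have $N$ vertices.\\[1ex]
\begin{tabular}{||l|c||l||}\hline
Model & CFTP, or FMMR & This paper\\
 & from an extreme state & \\ \hline
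Edge--triangle, $n$ vertices & $e^{\Omega(n)}$ & $O(\ln n)$, by sets\\
Ising, $d$-regular, $d\gg\ln N$ & $e^{\Omega(d)}$ & $O(\ln N)$, by sets\\
The same, bipartite, under \eqref{region} & $e^{\Omega(d)}$ & $O(\ln N)$, from one state\\ \hline
\end{tabular}
\end{center}

The idea is as follows. We pass from independent spins to $\pi$ in a bounded number of stages. Each stage runs the time-reversed chain and then certifies the result by a forward pass. Suppose the dense phase is the dominant one. In the forward pass, the trajectory from the top state joins the one we generated, while the trajectory from the bottom state may stay trapped. So there need be no coalescence to a point. However, we only need every state between these two to belong to a certain set. If the stages run {\em parallel to the transition curve\/}, this can be deduced from the membership of the top one.

The results have limits. We prove nothing on the transition curve (including its endpoint), for bounded degree, or for models with three or more phases; the approximate sampler of~\cite{BNN} does allow more phases. For the Ising model, polynomial-time perfect sampling was already possible through the random-cluster representation~\cite{FGW}, so there the new point is the speed attained with the Gibbs sampler itself.

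Several ingredients are borrowed. Sequences of intermediate distributions appear in perfect tempering~\cite{MN}, in the randomness recycler~\cite{FH}, and in Section~5 of~\cite{DF}. Comparison of the dynamics with a one-dimensional map, and contraction near its attracting fixed point, come from~\cite{BBS}; we need them here conditionally on a backward trajectory.

Section~\ref{perfect} describes the sampling method. Section~\ref{systems} introduces the spin systems and proves the lower bounds. The main theorem is in Section~\ref{speedup}, and the single initial state is treated in Section~\ref{onestate}.

\section{Perfect sampling}\label{perfect}

\subsection{CFTP and FMMR}

Let $K$ be an ergodic transition matrix on a finite set, with stationary distribution $\pi$ and time reversal $\tilde K$. A {\em transition rule\/} is a function $\phi$, with a random input $U$, such that $\phi(x,U)\sim K(x,\cdot)$ for every $x$. Fix a window from time $-t$ to time~$0$, with independent inputs $\UU=(U_{-t+1},\dots,U_0)$. Let $Y_0(x)$ be the state at time $0$ of the {\em forward trajectory\/} started from $x$ at time $-t$. CFTP succeeds over this window if $Y_0(\cdot)$ is constant. Call the probability of this event~$\pc$.

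FMMR starts at $X_0=z$ and runs $\tilde K$ to obtain the {\em backward trajectory\/} $X_0,\dots,X_{-t}$. It then {\em imputes\/} $\UU$, that is, draws it from its conditional law given these transitions. It accepts $X_{-t}$ if $Y_0(\cdot)\equiv z$. By \cite[Section~2]{DF}, the acceptance probability is
\begin{equation}\label{pf}
\pf(z)=P\bigl(Y_0(\cdot)\equiv z\bigr)/\pi(z),
\end{equation}
where $P$ refers to the unconditioned inputs.

\subsection{Coalescence into a weighted set}

\begin{proposition}\label{weighted}
Let $G$ be a function on the state space with values in $(-\infty,\infty]$, and suppose $Z:=\sum_x\pi(x)e^{-G(x)}>0$. Let $B$ be a function of\/ $\UU$ alone such that $G(Y_0(x))\le B\le\infty$ for all $x$. Draw $X_0$ from $\pi e^{-G}/Z$, generate the backward trajectory, impute $\UU$, and accept with probability $e^{G(X_0)-B}$. Then, for every $x$,
$$
P(\text{\rm accept},\ X_{-t}=x)=\pi(x)\,\EE[e^{-B}]/Z,
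$$
where the expectation is over the unconditioned inputs.
\end{proposition}

\begin{proof}
By the definition of $\tilde K$, a trajectory $x_{-t},\dots,x_0$ has probability
$Z^{-1}e^{-G(x_0)}\pi(x_{-t})\prod_iK(x_{i-1},x_i)$.
Hence $(X_{-t},\UU)$ has law
$Z^{-1}e^{-G(Y_0(x))}\pi(x)P(d\mathbf u)$, and $X_0=Y_0(X_{-t})$. Multiply by the acceptance probability and integrate over~$\mathbf u$.
\end{proof}

This is only a slight extension of the fixed-window form of Theorem~5.1 of~\cite{DF}, in which $G$ is $0$ on a set and $\infty$ off it. The work lies in finding $G$ and a computable $B$ for which acceptance is likely. We shall use the following bound. A subscript $v$ on $G$, and later on $H$, denotes the partial derivative in~$x_v$.

\begin{lemma}\label{box}
Let $G$ be smooth on $[0,1]^N$, with every $G_v$ nondecreasing in every coordinate. For $x\le y$ put
$g_v(x,y):=\int_0^1G_v(x+\theta(y-x))\,d\theta$ and
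\begin{align*}
B(x,y)&:=G(y)+\sum_v(y_v-x_v)\max\{-g_v(x,y),0\}\\
&\phantom{:}=G(x)+\sum_v(y_v-x_v)\max\{g_v(x,y),0\}.
\end{align*}
Then $G(w)\le B(x,y)$ whenever $x\le w\le y$.
\end{lemma}

\begin{proof}
Integration along a segment gives $G(y)-G(w)=\sum_v(y_v-w_v)g_v(w,y)$. The case $w=x$ shows that the two expressions for $B$ agree. For the inequality, use $g_v(w,y)\ge g_v(x,y)$ and $0\le y_v-w_v\le y_v-x_v$.
\end{proof}

For multilinear $G$, the lemma rests on the familiar fact that the Shapley value of a convex game lies in its core~\cite{Shapley}.

\section{Attractive spin systems of high degree}\label{systems}

The state space is $\{0,1\}^N$, with least element $\zh$ and greatest element $\oh$. Fix $k$. For each $N$ in a sequence tending to infinity, let
$$
H(x)=\sum_{e}w_e\prod_{u\in e}x_u,\qquad x\in[0,1]^N,
$$
where $e$ ranges over sets of at most $k$ sites. Put $c_{uv}:=\sum_{e\supseteq\{u,v\}}|w_e|$ for $u\ne v$, and $\kappa:=\max c_{uv}$. We assume throughout:
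\begin{itemize}
\item[(H1)] Every $H_v$ is nondecreasing in every coordinate.
\item[(H2)] $\max_v\sum_{e\ni v}|w_e|=O(1)$ and $\kappa=o(1/\ln N)$.
\item[(H3)] There is a polynomial $a$ of degree less than $k$ such that $H_v(r,\dots,r)\to a(r)$ uniformly in $v$ and $r\in[0,1]$.
\item[(H4)] For some $r_*\in(0,1)$, the function $r(1-r)a'(r)$ is strictly increasing on $[0,r_*]$ and strictly decreasing on $[r_*,1]$.
\end{itemize}
In particular, $a$ is strictly increasing. For fixed real $\alpha$ and $\beta\ge0$ the target is
$$
\pi(x)\propto\exp\bigl(\alpha|x|+\beta H(x)\bigr),\qquad |x|:=\textstyle\sum_vx_v .
$$

\begin{example}\label{examples}
(a) The Ising model on a $d$-regular graph has $H(x)=d^{-1}\sum x_ux_v$, summed over the edges. Here $a(r)=r$ and $\kappa=1/d$. The assumptions hold if $d/\ln N\to\infty$.

(b) Let the sites be the $N=\binom n2$ possible edges of a graph on $n$ vertices. Fix a connected graph with $\nu$ vertices and $k\ge2$ edges, and let $H$ be $n^{2-\nu}$ times its number of copies. Then $a$ is a positive multiple of $r^{k-1}$. Also $\kappa=O(1/n)$, since two distinct edges span at least three vertices. So the assumptions hold. They also hold for positive combinations of the two-star and triangle counts, for which $r(1-r)a'(r)$ is strictly log-concave.
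\end{example}

Let $\sigma(h):=1/(1+e^{-h})$ and $p_v(x):=\sigma(\alpha+\beta H_v(x))$. An {\em update\/} of site $v$ takes a uniform variable and sets $x_v=1$ if that variable is at most $p_v(x)$, and $x_v=0$ otherwise. One step of $K$ is a {\em sweep\/} that updates the sites $1,\dots,N$ in order. This defines the usual rule $\phi$, which is monotone by~(H1).

The reversal $\tilde K$ sweeps from $N$ down to $1$. A backward sweep and the corresponding forward sweep pass through the same intermediate configurations. Given a trajectory, the imputed variables are independent. Each is uniform on $[0,p_v(x)]$ or on $[p_v(x),1]$, according as the forward update produces $1$ or~$0$.

\subsection{The transition curve}

Let $A'=a$, and define
\begin{gather*}
F(r):=\alpha r+\beta A(r)-r\ln r-(1-r)\ln(1-r),\\
m(r):=\sigma(\alpha+\beta a(r)),\qquad
\psi_\beta(r):=\ln\frac r{1-r}-\beta a(r).
\end{gather*}
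Then $F'(r)=\alpha-\psi_\beta(r)$ has the same sign as $m(r)-r$. The local maxima of $F$ are the phases. Put $\beta_c:=1/[r_*(1-r_*)a'(r_*)]$.

If $\beta\le\beta_c$, then $\psi_\beta$ is strictly increasing. In this case set $\alpha_c(\beta):=\psi_\beta(r_*)$ and $r^\pm(\beta):=r_*$.

If $\beta>\beta_c$, then by (H4) $\psi_\beta'$ has exactly two zeros $r_1<r_*<r_2$, and it is negative only between them. So $F$ has two local maxima exactly when
\begin{equation}\label{twophase}
\psi_\beta(r_2)<\alpha<\psi_\beta(r_1).
\end{equation}
Across this interval, the height of the right maximum minus that of the left increases strictly from a negative to a positive value. Let $\alpha_c(\beta)$ be the value of $\alpha$ at which the heights agree, and let $r^-(\beta)<r^+(\beta)$ be the two maximizers there.

In both cases $r^\pm(\beta)$ are global maximizers of $F$ at $\alpha=\alpha_c(\beta)$, and
\begin{equation}\label{outer}
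\psi_\beta(r^\pm)=\alpha_c,\qquad \psi_\beta'>0\ \text{ on }(0,r^-)\cup(r^+,1).
\end{equation}
The functions $\alpha_c$ and $r^\pm$ are continuous. For $\beta>\beta_c$ this follows from the implicit function theorem. As $\beta\downarrow\beta_c$ we have $r_1,r_2\to r_*$, so $\alpha_c(\beta)\to\psi_{\beta_c}(r_*)$, and then $r^\pm\to r_*$ by~\eqref{outer}.

The {\em transition curve\/} is $\{(\alpha_c(\beta),\beta):\beta\ge\beta_c\}$. Parameters off this curve with $\beta>\beta_c$ that satisfy \eqref{twophase} are {\em metastable\/}. For the Ising model $\beta_c=4$ and $\alpha_c(\beta)=-\beta/2$, which corresponds to zero external field.

\subsection{Flat inputs and the bottleneck}

For $U\in[0,1]^N$, write $f(U)$ for the vector with entries $f(U_u)$. Call $U$ {\em $\delta$-flat\/} if
$$
\Bigl|H_v(f(U))-a\Bigl(\int_0^1f\Bigr)\Bigr|\le\delta
$$
for every $v$ and every nonincreasing $f:[0,1]\to[0,1]$.

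\begin{lemma}\label{flat}
Fix $\delta>0$. Suppose $U$ has independent coordinates and
$|H_v(\EE f(U))-a(\int f)|\le\delta$ for all such $v$ and $f$. Then $U$ is $2\delta$-flat except with probability $CNe^{-c/\kappa}$, where $C,c>0$ do not depend on $N$ or on the law of~$U$.
\end{lemma}

\begin{proof}
Multilinearity gives $\EE H_v(f(U))=H_v(\EE f(U))$. Changing $U_u$ changes $H_v(f(U))$ by at most $c_{uv}$. By (H2), $\sum_uc_{uv}=O(1)$, so $\sum_uc_{uv}^2=O(\kappa)$. By the bounded differences inequality~\cite{McD}, a deviation from the mean of more than $\delta/2$ has probability at most $2\exp(-\delta^2/(2\sum_uc_{uv}^2))$.

Apply this to all $v$ and to the finitely many nonincreasing step functions on a grid of mesh $1/\ell$ in both axes. Every $f$ lies between two of these whose integrals differ by at most $3/\ell$. For a large enough constant $\ell$, the result follows from~(H1).
\end{proof}

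We call a probability {\em negligible\/} if it is smaller than every power of $1/N$ as $N\to\infty$. The bound in the lemma is negligible by (H2). By (H3), the lemma applies to independent uniform variables, for any fixed $\delta$ and large~$N$.

At any moment of a run, the {\em current vector\/} lists the variable most recently used at each site. Let $I(U,r)$ be the configuration with a $1$ exactly where $U_u\le r$. If $U$ is $\delta$-flat, then
\begin{equation}\label{step}
x\le I(U,r)\ \Longrightarrow\ H_v(x)\le a(r)+\delta\ \text{ and }\ p_v(x)\le m(r)+\beta\delta .
\end{equation}
The corresponding lower bounds hold if $x\ge I(U,r)$. When $U$ is the current vector, an update with $p_v(x)\le r$ preserves $x\le I(U,r)$, and a full sweep of such updates establishes it. The same is true with the inequalities reversed.

The lower bounds in Table~1 now follow by the bottleneck argument of~\cite{BBS}.

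\begin{proposition}\label{slow}
Assume {\rm(H1)--(H4)}, $\beta>\beta_c$, and \eqref{twophase}. There is $c>0$ such that, for all large $N$, every transition rule for $K$, and every window length $t\ge1$,
$$
\max\{\pc,\ \pf(\zh),\ \pf(\oh)\}\le te^{-c/\kappa}.
$$
\end{proposition}

\begin{proof}
We have $m(r_1)<r_1$ and $m(r_2)>r_2$. Run $t$ sweeps of the usual rule, in either direction, with extra independent uniforms as the initial current vector. Fix a small $\delta$. All current vectors are $\delta$-flat except with probability $\varepsilon=CtN^2e^{-c/\kappa}$. When they are, \eqref{step} keeps the trajectory from $\zh$ below $I(U,r_1)$ and the trajectory from $\oh$ above $I(U,r_2)$. With $S:=\{x:H_1(x)>(a(r_1)+a(r_2))/2\}$, we get
$$
K^t(\zh,S),\ \tilde K^t(\zh,S),\ K^t(\oh,S^c),\ \tilde K^t(\oh,S^c)\le\varepsilon .
$$
Thus $\pc\le2\varepsilon$ under any rule.

By \eqref{pf}, $\pf(\oh)\le q:=K^t(\zh,\oh)/\pi(\oh)=\tilde K^t(\oh,\zh)/\pi(\zh)$. Since $K$ and $\tilde K$ are monotone, every $y$ satisfies
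$$
\frac{K^t(\zh,y)}{\pi(y)}=\frac{\tilde K^t(y,\zh)}{\pi(\zh)}\ge q,\qquad
\frac{\tilde K^t(\oh,y)}{\pi(y)}=\frac{K^t(y,\oh)}{\pi(\oh)}\ge q .
$$
Hence $q\pi(S)\le\varepsilon$ and $q\pi(S^c)\le\varepsilon$, so $q\le2\varepsilon$. The case of $\zh$ is symmetric. Finally, (H2) lets us absorb the factor $2CN^2$ by decreasing~$c$.
\end{proof}

\section{Speedup by coalescence into sets}\label{speedup}

\subsection{The algorithm}

Put $\eta:=\alpha-\alpha_c(\beta)$, and choose positive integers $M$ and $t$. For $0\le j\le M$, let $\pi_j$ be the distribution with parameters
$$
\beta_j:=j\beta/M,\qquad \alpha_j:=\alpha_c(\beta_j)+\eta .
$$
Then $\pi_0$ has independent spins, $\pi_M=\pi$, and $\pi_{j-1}\propto\pi_je^{-G}$ for
\begin{equation}\label{G}
G(x)=(\alpha_j-\alpha_{j-1})|x|+(\beta_j-\beta_{j-1})H(x).
\end{equation}

An {\em attempt\/} draws a configuration from $\pi_0$. It then performs the following stage for $j=1,\dots,M$, using the Gibbs sampler for $\pi_j$ and the usual rule.
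\begin{enumerate}
\item Call the present configuration $X_0$, and run $t$ backward sweeps.
\item Impute the inputs. Run the forward trajectories $Y^-$ from $\zh$ and $Y^+$ from~$\oh$.
\item Accept with probability $\exp[G(X_0)-B(Y_0^-,Y_0^+)]$, where $G$ is \eqref{G} and $B$ is from Lemma~\ref{box}.
\item Pass $X_{-t}$ to the next stage.
\end{enumerate}
The attempt succeeds if all $M$ stages accept, and it then outputs its last configuration. Independent attempts are made until one succeeds. For simplicity we let every attempt run to its end.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H4)}, and fix $(\alpha,\beta)$ off the transition curve, with $\beta\ge0$.

{\rm(a)} For all $M$ and $t$, the output has distribution $\pi$ and is independent of the number of sweeps used.

{\rm(b)} There are constants $M$ and $C_0$, not depending on $N$, such that with $t=\lceil C_0\ln N\rceil$ an attempt succeeds with probability at least $1-1/N$ for all large $N$. In particular, the expected number of sweeps is $O(\ln N)$.
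\end{theorem}

\begin{remark}
Each $g_v$ is the integral of a polynomial of degree less than $k$. So Step~3 needs only $O(N)$ evaluations of the functions $H_v$, and an attempt needs $O(N\ln N)$. As usual, we assume exact arithmetic with uniform variables.
\end{remark}

The proof uses three lemmas and one reduction. Exchanging $0$ and $1$ replaces $H(x)$ by $H(\oh-x)$, $a(r)$ by $-a(1-r)$, and $(\alpha,\alpha_c,\eta)$ by $(-\alpha,-\alpha_c,-\eta)$. This preserves (H1)--(H4). It also preserves the algorithm, because it exchanges the two formulas for~$B$. We may therefore assume that
\begin{equation}\label{cases}
\eta>0,\qquad\text{or}\qquad \eta=0\ \text{ and }\ \beta<\beta_c .
\end{equation}

\subsection{The path of parameters}

For $0\le b\le\beta$, let $m_b$ be the map $m$ at the parameters $(\alpha_c(b)+\eta,b)$, and let $\rho(b)$ be its largest fixed point. Write
$$
\bar a(r,r'):=\int_0^1a\bigl((1-\theta)r+\theta r'\bigr)\,d\theta .
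$$

\begin{lemma}\label{path}
Under \eqref{cases}, $\rho$ is continuous with values in $(0,1)$. There are $\lambda\in(0,1)$ and $c_0>0$ such that the following hold for all $b\in[0,\beta]$, with $\rho=\rho(b)$.

{\rm(a)} $0\le m_b'(r)\le\lambda$ for $|r-\rho|\le c_0$, and $m_b(r)-\rho\le\lambda(r-\rho)$ for $\rho\le r\le1$.

{\rm(b)} If $\eta>0$, then $m_b(r)\ge r+c_0$ for $0\le r\le r^-(b)$, and
$$
\bar a(r^-(b),\rho)\ge\bar a(r^-(b),r^+(b))+c_0 .
$$

{\rm(c)} If $b'>b$, then $\alpha_c(b')-\alpha_c(b)+(b'-b)\,\bar a(r^-(b),r^+(b'))\ge0$.
\end{lemma}

\begin{proof}
By \eqref{outer}, $\rho(b)$ is the unique solution of $\psi_b=\alpha_c(b)+\eta$ in $[r^+(b),1)$. So it is continuous in $b$. If $\eta>0$, then $\rho>r^+(b)$. If $\eta=0$, then $b<\beta_c$. In either case $\psi_b'(\rho)>0$, which says that
\begin{equation}\label{slope}
m_b'(\rho)=b\rho(1-\rho)a'(\rho)<1 .
\end{equation}
Also $m_b(r)<r$ for $r>\rho$. Thus $\int_0^1m_b'(\rho+\theta(r-\rho))\,d\theta$ is continuous and less than $1$ on the compact set where $0\le b\le\beta$ and $\rho(b)\le r\le1$. This gives~(a).

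If $\eta>0$, then \eqref{outer} gives $m_b(r)>r$ on $[0,r^-(b)]$. Moreover $\bar a$ is strictly increasing in each argument. Part~(b) follows by compactness.

In (c), equality holds if $b'\le\beta_c$. Otherwise $r:=r^-(b)$ is less than $r':=r^+(b')$. The difference $F(r')-F(r)$ is nonnegative at the parameters $(\alpha_c(b'),b')$ and nonpositive at $(\alpha_c(b),b)$. Subtracting gives
$$
(\alpha_c(b')-\alpha_c(b))(r'-r)+(b'-b)(A(r')-A(r))\ge0 .
$$
Now divide by $r'-r$.
\end{proof}

Put $\lambda_1:=(1+\lambda)/2$. Below, $\delta>0$ is a sufficiently small constant. The constants $C,C_1,C_2$, and those in $O(\delta)$, do not depend on $\delta$, $b$, $M$, or $N$; the value of $C$ may change from line to line. Once $\delta$ is fixed, we take $M$ so large that, for every~$j$,
\begin{equation}\label{mesh}
|\rho(\beta_j)-\rho(\beta_{j-1})|\le\delta/2,\qquad |r^-(\beta_j)-r^-(\beta_{j-1})|\le\delta .
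\end{equation}

\subsection{The backward trajectory}

Let $L:=1+\max_{[0,1]}a'$. Call a configuration $x$ {\em $b$-typical\/} if
\begin{equation}\label{typical}
\bigl|H_v\bigl(s\oh+(s'-s)x\bigr)-a\bigl(s+(s'-s)\rho(b)\bigr)\bigr|\le L\delta
\end{equation}
for all $v$ and all $0\le s\le s'\le1$. In particular $H_v(x)=a(\rho(b))+O(\delta)$. Hence $p_v(x)=\rho(b)+O(\delta)$ at the parameters $(\alpha_c(b)+\eta,b)$.

\begin{lemma}\label{backward}
Let $t\le N$ exceed a suitable constant. Except with negligible probability, for every $j$, every configuration of the backward trajectory of stage $j$ is $\beta_j$-typical, including those within sweeps.
\end{lemma}

\begin{proof}
Generate the initial configuration and all backward updates from independent uniforms, and let $\tilde U$ be their current vector. By Lemma~\ref{flat}, we may assume that $\tilde U$ is always $\delta'$-flat, where $\delta':=(1-\lambda)\delta/(4+4\beta)$.

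Write $\rho=\rho(\beta_j)$. Suppose that at some moment of stage $j$,
\begin{equation}\label{sandwich}
I(\tilde U,\rho-\gamma)\le x\le I(\tilde U,\rho+\gamma),\qquad\text{where }\delta/2\le\gamma\le\delta .
\end{equation}
By \eqref{step} and Lemma~\ref{path}(a), $|p_v(x)-\rho|\le\lambda\gamma+\beta\delta'\le\lambda_1\gamma$. So \eqref{sandwich} persists, and after a full sweep it holds with $\max\{\lambda_1\gamma,\delta/2\}$ in place of~$\gamma$.

If $\lambda_1^t\le1/2$, a stage that begins with $\gamma=\delta$ therefore ends with $\gamma=\delta/2$. By \eqref{mesh}, the next stage then begins with $\gamma=\delta$. So does the first stage, since the initial configuration is $I(\tilde U,\rho(0))$. Finally, \eqref{sandwich} implies \eqref{typical}, by (H1) and flatness applied to $f=s+(s'-s)\mathbf 1_{[0,\rho\pm\delta]}$.
\end{proof}

\subsection{The forward trajectories}

The imputed inputs are not independent uniforms. The next proof shows that they are nevertheless flat, and that this is enough.

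\begin{lemma}\label{forward}
There is $t_0=t_0(\delta)$ with the following property. Let $b\in[0,\beta]$ and $t_0<t\le N$. Condition on any backward trajectory of $t$ sweeps at the parameters $(\alpha_c(b)+\eta,b)$, all of whose configurations are $b$-typical. Then, except with probability $N\lambda_1^{t-t_0-1}$ plus a uniformly negligible term:

{\rm(a)} $Y_0^+=X_0$.

{\rm(b)} If $\eta>0$, then for every $v$,
$$
\int_0^1H_v\bigl((1-\theta)Y_0^-+\theta Y_0^+\bigr)\,d\theta\ge\bar a(r^-(b),\rho(b))-C\delta .
$$
\end{lemma}

\begin{proof}
Write $\rho=\rho(b)$. Time runs forward in this proof, and all probabilities are conditional on the trajectory $X$.

{\em Flatness.\/} Consider any moment from the end of the first sweep on. Let $x$ be the state of $X$, and let $U$ be the current vector of imputed variables. Its coordinates are independent. For some $p=\rho+O(\delta)$ depending on $u$, the variable $U_u$ is uniform on $[0,p]$ if $x_u=1$ and on $[p,1]$ if $x_u=0$.

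Given a nonincreasing $f:[0,1]\to[0,1]$, let $s'$ and $s$ be its averages over $[0,\rho]$ and $[\rho,1]$. Then $s\le s'$, and
$$
\EE f(U_u)=s+(s'-s)x_u+O(\delta),\qquad \int_0^1 f=s+(s'-s)\rho .
$$
Since $\sum_uc_{uv}=O(1)$, \eqref{typical} gives $H_v(\EE f(U))=a(\int f)+O(\delta)$. By Lemma~\ref{flat}, all these current vectors are $C\delta$-flat, except with negligible probability. Call this event $\mathcal E$.

{\em The bottom trajectory.\/} Suppose that $\eta>0$ and that $\mathcal E$ holds. If $Y^-\ge I(U,r)$ with $r\le r^-(b)$, then the lower version of \eqref{step} and Lemma~\ref{path}(b) give $p_v(Y^-)\ge r+c_0/2$. Starting from $r=0$, we find that $Y^-\ge I(U,r^-(b))$ after a bounded number of sweeps, and ever after. At time $0$ we also have $Y_0^+\ge X_0\ge I(U,\rho-C\delta)$. Flatness for
$$
f=(1-\theta)\mathbf 1_{[0,r^-(b)]}+\theta\,\mathbf 1_{[0,\rho-C\delta]}
$$
now gives~(b).

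{\em Descent of the top trajectory.\/} Suppose that $\mathcal E$ holds and that $Y^+\le I(U,r)$, where $\rho+C_1\delta\le r\le1$. If $C_1$ is large enough, then \eqref{step} and Lemma~\ref{path}(a) give
$$
p_v(Y^+)\le\rho+\lambda(r-\rho)+C\delta\le\rho+\lambda_1(r-\rho).
$$
Start from $r=1$. From the end of some sweep $t_0=t_0(\delta)$ on, we then have $Y^+\le I(U,\rho+C_1\delta)$, and hence
\begin{equation}\label{low}
\max_vH_v(Y^+)\le a(\rho)+C_2\delta .
\end{equation}
We take $t_0$ large enough for the bottom trajectory as well.

{\em Contraction.\/} We no longer assume $\mathcal E$, so that the inputs remain independent. Number the updates after sweep $t_0$ by $i=1,2,\dots$. Let $\mathcal G_i$ be the event that \eqref{low} holds just before each of the updates $1,\dots,i$. It contains $\mathcal E$ and is determined by the inputs before update $i$. Let $D_i$ be the indicator that $\mathcal G_i$ holds and update $i$ gives different values to $Y^+$ and~$X$.

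Suppose update $i$ is at site $v$, and let $x\le y$ be the states of $X$ and $Y^+$ just before it. If this update gives $X$ the value $1$, then $D_i=0$. In any case,
\begin{equation}\label{hazard}
\begin{split}
\EE[D_i\mid\text{earlier inputs}]
&\le\mathbf 1_{\mathcal G_i}\frac{p_v(y)-p_v(x)}{1-p_v(x)}\\
&\le(b\rho+C\delta)\,\mathbf 1_{\mathcal G_i}\bigl(H_v(y)-H_v(x)\bigr).
\end{split}
\end{equation}
Indeed, on $\mathcal G_i$ both $H_v(x)$ and $H_v(y)$ equal $a(\rho)+O(\delta)$, so $\sigma'=\rho(1-\rho)+O(\delta)$ on the relevant interval. For the same reason, the right side of \eqref{hazard} is at most $C\delta$.

Now let $i>N$, and suppose that $\EE D_{i'}\le q$ for $i-N\le i'<i$. Let $D^u$ be the indicator belonging to the last update of site $u$ before update $i$. On $\mathcal G_i$ we have $y_u-x_u=D^u$. By the preceding paragraph,
$$
\EE D^u\le(1-x_u)q,\qquad \EE[D^uD^{u'}]\le C\delta q\quad(u\ne u');
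$$
for the second bound, condition on the inputs before the later of the two updates. Write $H_{uv}:=\partial H_v/\partial x_u\ge0$. Taylor's theorem gives
$$
\mathbf 1_{\mathcal G_i}\bigl(H_v(y)-H_v(x)\bigr)\le
\sum_uH_{uv}(x)D^u+\sum_{e\ni v}|w_e|\sum_{\{u,u'\}\subseteq e\setminus\{v\}}D^uD^{u'},
$$
where the last sum is over pairs of distinct sites. The expectation of the right side is at most $q\,[\sum_u(1-x_u)H_{uv}(x)+C\delta]$.

The sum in brackets is the derivative at $s=0$ of $H_v(s\oh+(1-s)x)$. By \eqref{typical}, this polynomial in $s$ is within $L\delta$ of $a(s+(1-s)\rho)$ on $[0,1]$. Both have degree less than $k$, so their derivatives differ by $O(\delta)$. The sum is therefore $(1-\rho)a'(\rho)+O(\delta)$. By \eqref{hazard}, \eqref{slope}, and Lemma~\ref{path}(a),
$$
\EE D_i\le\bigl(b\rho(1-\rho)a'(\rho)+C\delta\bigr)q\le\lambda_1q .
$$
By induction, $\EE D_i\le\lambda_1^{\ell-1}$ throughout sweep $t_0+\ell$. Summing over the last sweep gives $P(\mathcal E,\ Y_0^+\ne X_0)\le N\lambda_1^{t-t_0-1}$.
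\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Every forward trajectory lies between $Y^-$ and $Y^+$. So, by (H1) and Lemma~\ref{box}, Proposition~\ref{weighted} applies to each stage. By induction, given that the first $j$ stages accept, the configuration passed on has law $\pi_j$. Attempts are independent and all use the same number of sweeps, which proves~(a).

(b) First let $\eta>0$. By Lemmas~\ref{backward} and~\ref{forward}, both conclusions of Lemma~\ref{forward} hold in every stage, except with probability $MN\lambda_1^{t-t_0-1}$ plus a negligible term. For $C_0$ and $N$ large, this is at most $1/N$.

When they hold, Lemma~\ref{path}(b) and \eqref{mesh} show that in stage $j$, for every $v$,
$$
\int_0^1H_v\bigl((1-\theta)Y_0^-+\theta Y_0^+\bigr)\,d\theta
\ge\bar a\bigl(r^-(\beta_{j-1}),r^+(\beta_j)\bigr)+c_0-C\delta .
$$
Since $\delta$ is small, $c_0-C\delta\ge0$. By \eqref{G} and Lemma~\ref{path}(c), we conclude that $g_v(Y_0^-,Y_0^+)\ge0$ for every $v$. Hence
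$$
B(Y_0^-,Y_0^+)=G(Y_0^+)=G(X_0),
$$
and the stage accepts with probability one.

Now let $\eta=0$ and $\beta<\beta_c$. Then \eqref{cases} also holds after exchanging $0$ and~$1$, and we choose the constants to serve both systems. Lemma~\ref{forward}(a), applied to each, gives $Y_0^-=X_0=Y_0^+$ in every stage, except with probability $1/N$ for suitable $C_0$. Again every stage accepts.
\end{proof}

\section{Speedup from a single initial state}\label{onestate}

We now return to FMMR in its original form, with one chain and one initial state. Consider the Ising model of Example~\ref{examples}(a) on a bipartite graph with sides $V_1$ and $V_2$, numbered so that a sweep updates $V_1$ first. Here $\eta=\alpha+\beta/2$.

Let $z$ be a configuration that vanishes on $V_2$ and satisfies $H_u(z)\to1/2$ uniformly in $u\in V_2$. When $d/\ln N\to\infty$, fair coin tosses on $V_1$ provide one with high probability.

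We modify the usual rule $\phi$ so that it decides first whether to move to $z$. The new rule $\phi^*$ takes a uniform variable $R$ and a sequence of independent inputs $U^{(1)},U^{(2)},\dots$ for $\phi$. It sends $x$ to $z$ if $R\le K(x,z)$. Otherwise it sends $x$ to the first of the states $\phi(x,U^{(i)})$ that differs from $z$. This is a transition rule for the same matrix $K$, though it need not be monotone.

\begin{theorem}\label{single}
Consider the Ising model on a $d$-regular bipartite graph with $d/\ln N\to\infty$, with the sweep order, state $z$, and rule $\phi^*$ just described. Fix $\alpha$ and $\beta>0$ such that
\begin{equation}\label{region}
2\eta(1+e^{\eta})>\beta .
\end{equation}
Then $\pf(z)\ge1-1/N$ over a window of $O(\ln N)$ sweeps, for all large~$N$.
\end{theorem}

Condition \eqref{region} holds on a nonempty open set of metastable parameters. For example, it holds at $(\alpha,\beta)=(-8,20)$, where $m(1/10)<1/10$ and $m(1/2)>1/2$. At such parameters, Proposition~\ref{slow} shows that the same algorithm with the same rule needs $e^{\Omega(d)}$ sweeps from $\zh$ or from~$\oh$.

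\begin{proof}
We use a window of $t+1$ steps, where $t=\lceil C_0\ln N\rceil$. We index the first $t$ steps as before, so that the extra step goes from time $0$ to time~$1$. Put $G(x):=-\ln K(x,z)$. With $h_v(x):=\alpha+\beta H_v(x)$, we have
$$
G(x)=\text{constant}+\sum_{v\in V_1}\bigl[\ln(1+e^{h_v(x)})-z_vh_v(x)\bigr],
$$
and this formula extends $G$ to $[0,1]^N$. Its derivatives are $G_u=0$ for $u\in V_1$ and
\begin{equation}\label{Gu}
G_u(x)=\frac\beta d\sum_{v\sim u}\bigl[\sigma(h_v(x))-z_v\bigr],\qquad u\in V_2 .
\end{equation}
So Lemma~\ref{box} applies. In the notation of Proposition~\ref{weighted}, $Z=\pi(z)$ and $\pi e^{-G}/Z=\tilde K(z,\cdot)$.

Every update probability is at least $\sigma(\alpha)$. Hence $K(x,z)\le\varepsilon:=(1-\sigma(\alpha))^{N/2}$ for all $x$. Call an input $U$ for $\phi$ {\em ordinary\/} if $U_u\le\sigma(\alpha)$ for some $u\in V_2$. An ordinary input sends no state to $z$. So $\phi^*$ coincides with $\phi(\cdot,U^{(1)})$ whenever $R>\varepsilon$ and $U^{(1)}$ is ordinary.

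Let $Y^+$ be the $\phi$-trajectory from $\oh$ driven by the inputs $U^{(1)}$ of the first $t$ steps. Set $B:=B(\zh,Y_0^+)$ if all these inputs are ordinary, and $B:=\infty$ otherwise. Suppose that $R>\varepsilon$ in the first $t$ steps and $R<e^{-B}$ in the last. Then all $\phi^*$-trajectories end at $z$, by Lemma~\ref{box}. So \eqref{pf} gives
$$
\pf(z)\ge(1-\varepsilon)^t\,\EE[e^{-B}]/\pi(z).
$$
The factor $\EE[e^{-B}]/\pi(z)$ is the acceptance probability in Proposition~\ref{weighted}, for the rule $\phi$ and $X_0\sim\tilde K(z,\cdot)$. That procedure surely accepts if the three events below occur. It suffices to show that each fails with probability $o(1/N)$.

(i) {\em All imputed inputs are ordinary.\/} In each backward sweep, including the one that produces $X_0$ from $z$, the spins of $V_2$ are generated conditionally independently. Each equals $1$ with probability at least $\sigma(\alpha)$. Given the trajectory, the imputed variable for a spin equal to $1$ is at most $\sigma(\alpha)$ with probability at least $\sigma(\alpha)$. So the failure probability is at most $t(1-\sigma(\alpha)^2)^{N/2}$.

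(ii) {\em $g_u(\zh,X_0)\ge0$ for all $u$.\/} The spins of $X_0$ on $V_2$ are independent, with means $\sigma(\eta)+o(1)$. By the bounded differences inequality, all $H_v(X_0)$ with $v\in V_1$ are within any fixed tolerance of $\sigma(\eta)$, except with negligible probability. By \eqref{Gu}, $g_u(\zh,X_0)/\beta$ is then as close as we like, for all $u\in V_2$, to
$$
\int_0^1\bigl[\sigma(\alpha+\theta\beta\sigma(\eta))-\tfrac12\bigr]\,d\theta .
$$
Since $\sigma-\frac12$ is odd and strictly increasing, this integral has the sign of
$$
\alpha+\frac{\beta\sigma(\eta)}2=\eta-\frac{\beta}{2(1+e^\eta)} ,
$$
which is positive by~\eqref{region}.

(iii) {\em $Y_0^+=X_0$.\/} Condition \eqref{region} forces $\eta>0$. By the estimate in (ii), all update probabilities in the backward sweep from $z$ exceed $1/2$, except with negligible probability. Thus $I(\tilde U,1/2)\le X_0\le I(\tilde U,1)$, in the notation of Lemma~\ref{backward}.

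Write $\rho=\rho(\beta)$. The map $m$ is concave on $[1/2,1]$, and $m(1/2)>1/2$. So $m(r)>r$ on $[1/2,\rho)$ and $m(r)<r$ on $(\rho,1]$. Take the flatness tolerance for $\tilde U$ small enough in terms of $\delta$. Then \eqref{step} yields \eqref{sandwich}, with $\gamma=\delta$, after a bounded number of backward sweeps. As in Lemma~\ref{backward}, all later configurations of the backward trajectory are $\beta$-typical. Apply Lemma~\ref{forward}(a) to this part of the window, which comes first in forward time. For $C_0$ large, $Y^+$ meets $X$ there except with probability $o(1/N)$, and the two agree afterwards.
\end{proof}

\begin{remark}
The sufficient condition for coalescence used in this proof depends only on the inputs, and it can be checked by following $Y^+$ alone. By Proposition~\ref{weighted}, accepting only on this condition keeps the output exact. So the algorithm does not have to follow $2^N$ trajectories.
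\end{remark}

\end{document}
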